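# The Limits of Compact Subadditive Duality for Set Partitioning: Dual Functions and Column Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider set packing, written as set partitioning, with $m$ rows and $k$ ones per column. Linear prices bound the optimum within a factor $k$ using $m$ bits, and $\binom mk$ bits determine it exactly. Fix an integer $r\ge1$, a ratio $\rho\ge 2$ and $k\ge Cr\rho\ln^2\rho$, where $C$ is an absolute constant, and let $m$ be a large multiple of $k$. We prove that no family of dual functions with self-contained descriptions of $m^r$ bits attains the factor $\rho$ on all instances. Neither does any column generation algorithm whose number of passes times memory is at most $m^r$. Both results are unconditional. If $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, the same holds for deterministic polynomial-time preprocessing to $m^r$ bits. The proofs rest on a construction of $m^r$ partitions into $k$-sets that no packing can substantially mix.

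## 1 Introduction

A dual solution of an LP with $m$ rows consists of $m$ numbers, however many columns there are. Large-scale methods depend on this. SPRINT, see Anbil et al. (1992), solves a subproblem on a few columns, prices the other columns with the dual vector, and repeats. A short summary of the subproblem thus suffices to choose new columns and, in the end, to dismiss all the others.

Klabjan (2002) asked for the same machinery for IPs. The natural substitute for the dual vector is a subadditive function.

**Definition 1.** *A function $F:\mathbb Z^m_+\to\mathbb R$ is subadditive if $F(d+d')\le F(d)+F(d')$ for all $d,d'\in\mathbb Z^m_+$.*

For a set partitioning problem $\min\{cx: Ax=\mathbf 1,\ x \text{ binary}\}$ with columns $a_i$, call $F$ *feasible* if it is subadditive and $F(a_i)\le c_i$ for all $i$. Then $F(\mathbf 1)$ is a lower bound on the optimal value, and some feasible $F$ attains that value, Johnson (1973). The difficulty is to encode $F$. Klabjan proposed the generator subadditive functions

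$$F_\alpha(d)=\alpha d-\max\Big\{\sum_{i\in E}(\alpha a_i-c_i)x_i:\ A_Ex\le d,\ x\in\mathbb Z^E_+\Big\},\qquad E=\{i:\alpha a_i>c_i\}. \tag{1}$$

He showed that one of them is optimal, and in his experiments the generator set $E$ was small. The family was extended by Moazzez and Cheung (2014) and by Angulo et al. (2024). Behind this work is the hope that a dual object much shorter than the instance can close the gap left by linear prices, and can drive an integer version of SPRINT.

We study this question when every column has $k$ ones and $k$ is fixed. For $k=2$ the hope is justified. Assadi (2024) finds a $(1-\epsilon)$-optimal matching with $O(\epsilon^{-1}\log m)$ subproblems of nearly linear size, pricing with odd-set duals. For larger $k$ the following is known.

- Dell and Marx (2012) rule out *exact* compression to $m^{k-\epsilon}$ bits unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. Their reduction creates no multiplicative gap.
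- Nisan (2002) and Nisan and Segal (2006) give strong communication lower bounds for approximation, but their columns must grow with $m$.
- Ruzsa–Szemerédi graphs give superlinear bounds for approximation in a single pass, Goel et al. (2012). SPRINT makes many passes.
- Chen et al. (2026) and Koana et al. (2026) reduce set covering with bounded columns to subproblems with $O(m)$ columns. They use $2^{\epsilon m}$ subproblems.

This leaves open whether a dual function with, say, $m^2$ bits, or a SPRINT with a few subproblems of that size, could be nearly optimal for every fixed $k$. We know of no earlier superlinear lower bound for constant-factor approximation with fixed $k$ that allows repeated pricing without a limit on the number of rounds.

We show that the answer is negative, and that in the worst case compact duals gain little over linear prices. Our results concern maximum cardinality packing, written as set partitioning, under the condition $k\ge Cr\rho\ln^2\rho$ and for large $m$.

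1. No family of dual functions with $m^r$-bit descriptions bounds the optimum within a factor $\rho$ on all instances. The same holds for generator functions with $|E|\le m^r$ and arbitrary real $\alpha$ (Theorem 2). A description must determine $F$ without reference to the instance, as it must if $F$ is to price unseen columns.
2. Every integer SPRINT algorithm with ratio $\rho$ needs passes times memory larger than $m^r$. This holds for any pricing rule, with randomization and with subproblems solved for free (Theorem 3).
3. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no deterministic polynomial-time algorithm attains ratio $\rho$ while passing only $m^r$ bits to a solver (Theorem 4).

The condition is nearly tight at both ends. For fixed $r$, the best ratio is $\Omega(k/\ln^2k)$, and linear prices already give $k$. For fixed $\rho$, descriptions need $m^{\Omega(k)}$ bits, and $m^k$ bits list all the columns.

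In Section 2 we state the combinatorial theorem behind these results and apply it to subadditive functions. Section 3 proves it in three stages. Section 4 treats SPRINT and preprocessing. We end this section with the earlier construction on which ours is built.

### The Hazan–Safra–Schwartz Gadget

Hazan et al. (2006) use several partitions of the same rows, chosen so that a packing must take nearly all of its sets from one partition. Nisan (2002) uses a related system. In both works the partitions are random, and the sets have to grow with the number of partitions. We need polynomially many partitions with sets of constant size. We obtain them by combining many copies of the gadget for two partitions, whose standard proof we include.

**Lemma 1.** *Let $0<\theta<1$, let $s>2\theta^{-1}\ln(e/\theta)$ be an integer, and let $N\ge1$. There are $s$-subsets $B(o,b)$, $o\in[N]$, $b\in\{0,1\}$, of a set of $sN$ rows with the following properties.*

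*(a) For each $b$, the sets $B(o,b)$, $o\in[N]$, partition the rows.*

*(b) If the sets $B(o,0)$, $o\in O_0$, and $B(o,1)$, $o\in O_1$, are pairwise disjoint, then $\min\{|O_0|,|O_1|\}<\theta N$.*

*Proof.* Take $s$ independent random perfect matchings between $[N]\times\{0\}$ and $[N]\times\{1\}$. The rows are the $sN$ edges, with parallel edges kept distinct, and $B(o,b)$ is the set of edges at $(o,b)$. This gives (a).

Let $a=\lceil\theta N\rceil$. Two given $a$-sets on opposite sides span no edge with probability at most $(1-a/N)^{as}\le e^{-\theta as}$. There are at most $(e/\theta)^{2a}$ such pairs, and the product of the two bounds is less than 1. So (b) holds with positive probability. $\square$

## 2 The Unmixable Partitions

We identify a $k$-subset of $[m]$ with its incidence vector and call it a column. A *packing* is a family of pairwise disjoint columns, and $\nu(H)$ is the largest size of a packing contained in the family $H$. When $k$ divides $m$ we write $M=m/k$.

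**Definition 2.** *Let $P_1,\dots,P_t$ be partitions of $[m]$ into $k$-sets, no two of which have a set in common. They are $\rho$-unmixable if for every packing $\mathcal Q\subseteq P_1\cup\dots\cup P_t$ there is an $i$ with $|\mathcal Q\setminus P_i|\le M/\rho$.*

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $r\ge1$ and $k$ be integers and let $\rho\ge2$, with $k\ge C_0r\rho\ln^2\rho$. For every sufficiently large multiple $m$ of $k$ there are $m^r$ partitions of $[m]$ into $k$-sets that are $\rho$-unmixable.*

The proof is in Section 3. In the applications we fix an integer $r\ge1$, a number $\rho\ge2$ and an integer

$$k\ \ge\ C\,r\rho\ln^2\rho , \tag{2}$$

where $C$ is a sufficiently large absolute constant. Constants hidden in asymptotic notation may then depend on $k$, $r$ and $\rho$.

Let $m$ be a large multiple of $k$, and put $t=m^{r+1}$ and $p=\lceil3\rho\rceil$. By (2) and Theorem 1 there are $3\rho$-unmixable partitions $P_1,\dots,P_t$. Split each $P_i$ into parts $P_{i1},\dots,P_{ip}$ with at most $\lceil M/p\rceil$ columns each. Following the reduction of Nisan (2002), for $T_1,\dots,T_p\subseteq[t]$ define

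$$H(T_1,\dots,T_p)=\bigcup_{j=1}^p\ \bigcup_{i\in T_j}P_{ij}.$$

This family has at most $m^{r+2}$ columns.

**Proposition 1.** *If $T_1,\dots,T_p$ have a common element, then $\nu(H(T_1,\dots,T_p))=M$. If they are pairwise disjoint, then $\nu(H(T_1,\dots,T_p))<M/\rho$.*

*Proof.* In the first case the family contains some $P_i$. In the second it contains at most one part of each $P_i$. A packing then has at most $M/(3\rho)+\lceil M/p\rceil$ members, which is less than $M/\rho$ for large $m$. $\square$

### 2.1 Compact Subadditive Functions

Let $SP(H)$ be the set partitioning problem whose columns are the members of $H$, at cost $-1$, and the unit vectors, at cost $0$. Its optimal value is $-\nu(H)$. Three feasible functions serve as benchmarks.

- The function $-\mathbf 1d/k$ is feasible for every $H$. It gives the *trivial bound* $-M$.
- If $U$ is the set of rows covered by a maximal packing, then $-\sum_{j\in U}d_j$ is feasible. It is described by $m$ bits and gives a bound of at least $-k\nu(H)$.
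- The value function of $SP(H)$ is optimal and is described by $\binom mk$ bits.

**Theorem 2.** *Assume (2), and let $m$ be a sufficiently large multiple of $k$. Let $\mathcal D$ be any family of at most $2^{m^r}$ subadditive functions on $\mathbb Z^m_+$. There is a family $H$ of at most $m^{r+2}$ columns with $\nu(H)<M/\rho$ such that*

*(a) every $F\in\mathcal D$ that is feasible for $SP(H)$ has $F(\mathbf 1)\le-M$;*

*(b) every generator function (1) of $SP(H)$ with $\alpha\in\mathbb R^m$ and $|E|\le m^r$ has $F_\alpha(\mathbf 1)\le-M$.*

Thus no packing covers even a fraction $1/\rho$ of the rows, yet none of these functions improves on the trivial bound. In particular, none of them proves that $H$ contains no partition of the rows.

*Proof.* Give each $i\in[t]$ to one of $T_1,\dots,T_p$, independently and uniformly, and let $H=H(T_1,\dots,T_p)$. By Proposition 1, $\nu(H)<M/\rho$.

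Call a family $K$ of columns *deficient* if it contains no partition of $[m]$. A deficient family fails to contain at least one part $P_{ij}$ of each $P_i$. Therefore

$$\Pr[H\subseteq K]\le(1-1/p)^t\le e^{-t/p}\qquad\text{for every fixed deficient }K. \tag{3}$$

Suppose that $F$ violates (a), and let $K$ consist of all columns $a$ with $F(a)\le-1$. Feasibility gives $H\subseteq K$. A partition in $K$ would give $F(\mathbf 1)\le-M$ by subadditivity, so $K$ is deficient. At most $2^{m^r}$ families $K$ arise from $\mathcal D$.

Suppose that $F_\alpha$ violates (b). Let $K$ consist of the $k$-sets in $E$ and all $k$-sets $a$ with $\alpha a\le-1$. The definition of $E$ gives $H\subseteq K$. If $K$ contained a partition $P$, then choosing $x$ in (1) to be the indicator of $P\cap E$ would give

$$F_\alpha(\mathbf 1)\le\sum_{a\in P}\alpha a-\sum_{a\in P\cap E}(\alpha a+1)\le-M .$$

So $K$ is deficient. There are at most $(m^k+1)^{m^r}$ choices for the $k$-sets in $E$. Halfspaces of $\mathbb R^m$ have VC dimension $m+1$, so there are at most $(m^k+1)^{m+1}$ choices for the family $\{a:\alpha a\le-1\}$.

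Hence a violation of (a) or (b) puts $H$ inside one of $\exp(O(m^r\log m))$ deficient families, and this list of families does not depend on $H$. Since $t=m^{r+1}$, (3) shows that this happens with probability tending to 0. $\square$

## 3 Construction Methodology

We now prove Theorem 1. The partitions will be indexed by words. In stage 1 we encode a letter by a long string over a fixed alphabet, in such a way that four suitably chosen symbols identify the letter. In stage 2 we make these symbols checkable against an arbitrary assignment of Boolean variables. In stage 3 we turn the checks into columns by means of Lemma 1.

The resulting argument runs as follows. A packing determines an assignment, and the assignment singles out at most one word. A column of any other word must then use one of a small number of faulty checks or contradict the assignment many times.

### 3.1 Stage 1: Identifying a Letter with Four Symbols

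Let $d\ge16$ be an integer. The set of *letters* is $\mathcal I=\{0,\dots,d-1\}^d$.

**Lemma 2.** *There are a set $X$ with $|X|\le d^{4d}$, functions $h_x:\mathcal I\to\mathbb F_2^3$ for $x\in X$, and permutations $\pi_{I,1},\dots,\pi_{I,4}$ of $X$ for $I\in\mathcal I$, with the following property. For all $I\ne J$ in $\mathcal I$ and all $x\in X$, there is an $a\in[4]$ such that $x'=\pi_{I,a}(x)$ satisfies $h_{x'}(I)\ne h_{x'}(J)$. Each $h_x$ has a Boolean circuit of size $d^{O(1)}$.*

This is a structure of Ruzsa–Szemerédi type. We obtain it by composing the squared-distance device of Behrend (1946), used for induced matchings by Alon et al. (2012), with the basic two-server retrieval scheme of Chor et al. (1998).

*Proof.* Let $N=d^3$. For $I,J\in\mathcal I$ and $u\in\mathbb Z_N^{d+1}$ put

$$\hat J=(J,\|J\|^2),\qquad w_I=(-2I,1),\qquad f_u(J)=\langle u,\hat J\rangle \bmod N .$$

We have $\langle w_I,\hat J-\hat I\rangle=\|J-I\|^2$, which lies strictly between $0$ and $N$ when $J\ne I$. Consequently

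$$f_u(J)=f_u(I)\ \text{ and }\ f_{u+w_I}(J)=f_{u+w_I}(I)\quad\Longrightarrow\quad J=I. \tag{4}$$

Write $z\in\mathbb Z_N$ in base $d$, with digits $z_1,z_2,z_3$. Let $\kappa$ be a $3\times d$ matrix over $\mathbb F_2$, with columns numbered from $0$, and set $\kappa[z]=(\kappa_{1,z_1},\kappa_{2,z_2},\kappa_{3,z_3})$. Let $e(z)$ be the matrix with ones exactly in the positions $(j,z_j)$. Then

$$\kappa[z']+(\kappa+e(z))[z']=(1,1,1)\quad\Longleftrightarrow\quad z'=z. \tag{5}$$

Let $X$ be the set of pairs $(u,\kappa)$, so that $|X|=d^{3d+3}8^d\le d^{4d}$. Define $h_{(u,\kappa)}(J)=\kappa[f_u(J)]$. With $u'=u+w_I$, the four permutations send $(u,\kappa)$ to

$$(u,\kappa),\qquad(u,\kappa+e(f_u(I))),\qquad(u',\kappa),\qquad(u',\kappa+e(f_{u'}(I))).$$

Each of these maps is a bijection of $X$.

Suppose that $I$ and $J$ have the same symbols at all four positions. By (5), the first two symbols of $I$ add up to $(1,1,1)$. Hence so do those of $J$, and (5) gives $f_u(J)=f_u(I)$. The last two positions give $f_{u'}(J)=f_{u'}(I)$ in the same way. By (4), $J=I$. The circuit bound is immediate from the definition of $h_x$. $\square$

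### 3.2 Stage 2: Making the Symbols Checkable

We use the existence of polynomial-size PCPs of proximity, also called assignment testers, see Ben-Sasson et al. (2006), Dinur and Reingold (2006) and Dinur (2007).

**Fact 1.** *There are absolute constants $q\in\mathbb N$ and $0<\eta\le1$ with the following property. For every Boolean circuit $\Phi$ with inputs $y$ there is a list of constraints, of length polynomial in the size of $\Phi$. Each constraint depends on at most $q$ Boolean variables among $y$ and some auxiliary variables $z$, and the following hold.*

*(a) If $\Phi$ accepts $y$, then some $z$ satisfies all the constraints.*

*(b) If $y$ differs in at least a fifth of its coordinates from every input accepted by $\Phi$, then every $z$ violates at least a fraction $\eta$ of the constraints.*

If $\Phi$ accepts nothing, a single false constraint serves. We may assume that every constraint lists exactly $q$ variables, with repetitions. A list can also be extended to any greater length by repeating it cyclically. This at most halves $\eta$, and we take $\eta$ to allow for it.

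**Lemma 3.** *There is an integer $R=d^{O(1)}$ such that the following exist for every $g\ge1$:*

- *a set $V$ of Boolean variables, and an assignment $\sigma_I\in\{0,1\}^V$ for each $I\in\mathcal I$;*
- *for each pair $(x,\omega)\in X\times[R]^g$, called a check, a list of $8gq$ ports, each of which refers to a variable of $V$.*

*They have this property. For every $\sigma\in\{0,1\}^V$ there are a letter $J$ and a set of faulty checks, forming a fraction at most $8e^{-\eta g/8}$ of all checks, such that if $(x,\omega)$ is not faulty and $h_x(I)\ne h_x(J)$, then $\sigma$ and $\sigma_I$ differ at $\eta g/2$ or more ports of $(x,\omega)$.*

*Proof.* Write letters in binary and encode them with a linear code $\mathrm{Enc}$ of length $O(d\log d)$ and relative distance at least $2/5$. Such a code exists by the Gilbert–Varshamov bound.

For $x\in X$ and $\gamma\in\mathbb F_2^3$, let $\Phi_{x,\gamma}$ accept exactly the strings $\mathrm{Enc}(J)$ with $J\in\mathcal I$ and $h_x(J)=\gamma$. Recognizing a codeword and recovering its message are linear operations, so $\Phi_{x,\gamma}$ has size $d^{O(1)}$. Apply Fact 1 to all these circuits, with the *same* input variables $y$ and separate auxiliary variables $z_{x,\gamma}$. We obtain lists $\phi_{x,\gamma,1},\dots,\phi_{x,\gamma,R}$ of a common length $R=d^{O(1)}$.

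Let $V$ consist of $y$ and all the $z_{x,\gamma}$. The assignment $\sigma_I$ sets $y=\mathrm{Enc}(I)$, and for each $x$ it sets $z_{x,h_x(I)}$ so as to satisfy the whole list of $(x,h_x(I))$. It sets the other variables to 0. The check $(x,\omega)$ has one port for each of the $q$ variables of each constraint $\phi_{x,\gamma,\omega_j}$, where $\gamma\in\mathbb F_2^3$ and $j\in[g]$.

Given $\sigma$, let $\mathrm{Enc}(J)$ be the encoding of a letter nearest to its $y$-part. The encoding of every other letter is at relative distance at least $1/5$ from this part. So for every $x$ and every $\gamma\ne h_x(J)$, $\sigma$ violates at least a fraction $\eta$ of the list of $(x,\gamma)$.

Call $(x,\omega)$ faulty if, for some $\gamma\ne h_x(J)$, the constraint $\phi_{x,\gamma,\omega_j}$ is violated by $\sigma$ for fewer than $\eta g/2$ indices $j$. By the Chernoff bound, the fraction of faulty checks is at most $8e^{-\eta g/8}$.

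Finally, let $(x,\omega)$ not be faulty and let $\gamma=h_x(I)\ne h_x(J)$. Then $\sigma_I$ satisfies all the constraints $\phi_{x,\gamma,\omega_j}$, while $\sigma$ violates at least $\eta g/2$ of them. Each violated constraint has a port at which the two assignments differ. $\square$

### 3.3 Stage 3: Obtaining the Partitions

*Proof of Theorem 1.* Set

$$L=20r,\qquad g=\big\lceil 8\eta^{-1}\ln(1024\rho)\big\rceil,\qquad\theta=\frac{\eta}{1024\,q\rho},\qquad s=\big\lceil3\theta^{-1}\ln(e/\theta)\big\rceil ,$$

$$Q=32Lgq,\qquad k_0=Qs .$$

For a suitable absolute constant $C_0$ we have $k_0+r+2\le C_0r\rho\ln^2\rho\le k$. The fraction of faulty checks in Lemma 3 is at most $\beta=1/(128\rho)$.

Let $d$ be the largest integer with $d^{6d}\le M$. The number of checks is $M_0=|X|R^g$. Since $g$ and $k$ are fixed, for large $m$ we have

$$m\le d^{8d},\qquad M_0\le d^{5d}\le\frac{M}{2\rho}.$$

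Put $c=\lfloor M/M_0\rfloor$ and $M'=cM_0$.

**The words.** Greedily choose words in $\mathcal I^L$ so that any two differ in at least $L/2$ positions. Each choice excludes at most $2^L|\mathcal I|^{L/2}$ words. We therefore find at least $d^{10rd}2^{-20r}\ge m^r$ words. Let $\mathcal C$ consist of exactly $m^r$ of them.

**The rows.** For each *layer* $l\in[L]$ take a separate copy of $V$. A *site* is a tuple $(l,a,b,x,\omega)$ with $l\in[L]$, $a\in[4]$, $b\in[c]$ and $(x,\omega)$ a check. Each site has its own copies of the $8gq$ ports of $(x,\omega)$, and these refer to the variables of layer $l$. There are $4LM'$ sites and $QM'$ ports.

For each variable in each layer, apply Lemma 1 to the set of ports that refer to it, using new rows. Variables without ports are ignored. This gives $k_0M'$ rows, and two *blocks* $B(o,0)$ and $B(o,1)$ of $s$ rows for every port $o$.

**The columns.** Let $\mathbf I=(I_1,\dots,I_L)\in\mathcal C$. For each of the $M'$ triples $(b,x,\omega)$ we define a *main column* of $\mathbf I$. It *visits* the $4L$ sites

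$$(l,\ a,\ b,\ \pi_{I_l,a}(x),\ \omega),\qquad l\in[L],\ a\in[4].$$

For each port $o$ of these sites it contains the block $B(o,\sigma_{I_l}(v))$, where $l$ is the layer of $o$ and $v$ is the variable to which $o$ refers.

Because the $\pi_{I_l,a}$ are permutations, the main columns of $\mathbf I$ visit every site exactly once. All of them use the same value for a given variable of a given layer. By Lemma 1(a), they partition the $k_0M'$ rows into sets of size $k_0$.

We adjust the sizes in two steps. First add $M-M'$ disjoint *spare columns* of size $k_0$ on new rows, the same ones for every word.

Next add $k-k_0\ge r+2$ new groups of rows, each a copy of $\mathbb Z_M$. As $m^r\le M^{r+1}$ for large $m$, we can give the words distinct tags in $\mathbb Z_M^{k-k_0}$ whose first coordinate is 0. Number the columns of each word by $j\in\mathbb Z_M$. In the $n$th group, append to column $j$ the row $j+\tau_n$, where $\tau$ is the tag of the word.

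Every word $\mathbf I$ now has a partition $P_{\mathbf I}$ of all $kM=m$ rows into $k$-sets. The appended rows of a column determine $j$ and the tag, so no two partitions share a column.

**The partitions are unmixable.** Let $\mathcal Q$ be a packing in their union. It contains at most $M-M'\le M/(2\rho)$ spare columns. We now consider its main columns, and call a block *used* if it was placed in one of them. The used blocks are pairwise disjoint, and each belongs to exactly one column of $\mathcal Q$.

By Lemma 1(b), every variable with $N$ ports has a value such that fewer than $\theta N$ of its used blocks carry the opposite value. Choose such a value for each variable, and call the used blocks with the opposite value *dissenting*. There are at most $\theta QM'$ dissenting blocks in all.

In layer $l$ the chosen values form an assignment $\sigma^l$. Lemma 3 gives a letter $J_l$ and a set of faulty checks for $\sigma^l$. Call a site faulty if its check is faulty for its layer. There are at most $4\beta LM'$ faulty sites. Each site is visited by at most two columns of $\mathcal Q$, since a visiting column contains one of the two blocks of the site's first port.

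At most one word of $\mathcal C$ differs from $(J_1,\dots,J_L)$ in fewer than $L/4$ positions. Let $\mathbf I^*$ be that word, or any word of $\mathcal C$ if there is none. Let $n^*$ be the number of main columns in $\mathcal Q\setminus P_{\mathbf I^*}$.

Consider one such column, with word $\mathbf I$. There are at least $L/4$ layers $l$ with $I_l\ne J_l$. In each of them, by Lemma 2, the column visits a site whose check $(x',\omega)$ has $h_{x'}(I_l)\ne h_{x'}(J_l)$. By Lemma 3, either this site is faulty or the column contains at least $\eta g/2$ dissenting blocks there. Counting these pairs of a column and a layer gives

$$n^*\,\frac L4\ \le\ 2\cdot4\beta LM'+\frac{\theta QM'}{\eta g/2}.$$

Since $Q=32Lgq$, it follows that

$$n^*\le\Big(32\beta+\frac{256\,q\theta}{\eta}\Big)M'=\frac{M'}{2\rho}.$$

Adding the spare columns, we get $|\mathcal Q\setminus P_{\mathbf I^*}|\le M/\rho$. $\square$

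## 4 Computational Consequences

We say that an algorithm has *ratio* $\rho$ if it outputs a number between $\nu(H)/\rho$ and $\nu(H)$. An algorithm that finds a packing with at least $\nu(H)/\rho$ members has this property.

### 4.1 Integer SPRINT

Theorem 2 does not by itself exclude an integer SPRINT, since such an algorithm might use random choices and never prove a bound. We therefore allow a very general model.

The algorithm makes $T$ passes over the list of columns, in an order that it does not choose. Between one column and the next it keeps at most $S$ bits. These hold the current subproblem, the incumbent, the dual function and anything else it wishes to retain. It may use randomness and unlimited computation, so subproblems and their dual functions cost nothing.

We use the following bound of Bar-Yossef et al. (2004).

**Fact 2.** *Suppose that $p$ players hold sets $T_1,\dots,T_p\subseteq[t]$, one each. The sets are promised either to be pairwise disjoint, or to have one common element and be otherwise disjoint. Every randomized blackboard protocol that decides which case holds with probability at least $2/3$ communicates $\Omega(t/p^2)$ bits, regardless of the number of rounds.*

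**Theorem 3.** *Assume (2), and let $m$ be a sufficiently large multiple of $k$. Consider an algorithm in the above model that attains ratio $\rho$ with probability at least $2/3$ on every family of at most $m^{r+2}$ columns. Then $ST=\Omega(m^{r+1})$. More generally, if the columns are divided among $\lceil3\rho\rceil$ players, every randomized protocol with this guarantee communicates $\Omega(m^{r+1})$ bits.*

*Proof.* Take $t=m^{r+1}$ and $p=\lceil3\rho\rceil$, and give player $j$ the columns $\bigcup_{i\in T_j}P_{ij}$. By Proposition 1, a correct output is at least $M/\rho$ if the sets have a common element, and is smaller than $M/\rho$ if they are pairwise disjoint. Fact 2 gives the communication bound.

The players can simulate the algorithm by listing their columns in turn and writing its memory on the blackboard at each change of player. This takes $O(pST)$ bits. $\square$

The bound is within a factor $O(m)$ of the number of columns. By comparison, the greedy algorithm has ratio $k$ with one pass and $m$ bits.

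### 4.2 Preprocessing

Now let the algorithm see the whole instance, but restrict it to deterministic polynomial time. It may submit queries, adaptively, to a *solver*. This is an arbitrary fixed function from nonempty binary strings to strings of polynomial length, and it need not be computable.

This is the oracle model of Dell and van Melkebeek (2014). It includes preprocessing followed by one exact solve and a postsolve step, and hence the approximate kernels of Lokshtanov et al. (2017) with the number of rows as parameter.

**Theorem 4.** *Assume (2) and $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. No deterministic polynomial-time algorithm has ratio $\rho$ on all families of $k$-sets while, on instances with $m$ rows, its queries have total length at most $m^r$.*

*Proof.* Let $k'=\lfloor k/2\rfloor$ and $k''=k-k'$. Hazan et al. (2006) show that there is an absolute constant $C_1$ such that, for every large fixed $k'$, a polynomial-time reduction maps a Boolean formula to a family $G$ of $k'$-sets and an integer $a\ge1$ with the following property. If the formula is satisfiable, then $\nu(G)\ge a$. Otherwise $\nu(G)\le aC_1\ln k'/k'$. By (2), with $C$ large enough, $C_1\ln k'/k'\le1/(6\rho)$.

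Consider formulas of a large length $\ell$. Let $n\ge\ell$ be a polynomial bound on $a$ and on the number of rows of $G$. Replace $G$ by $\lceil n/a\rceil$ disjoint copies of itself, placed on a fixed set of $n^2$ rows. Then $\nu(G)\ge n$ for a satisfiable formula, and $\nu(G)\le n/(3\rho)$ otherwise.

By Theorem 1 there are $t=(k''n)^{2r+1}$ partitions $P_1,\dots,P_t$ of another $k''n$ rows into $k''$-sets that are $3\rho$-unmixable. Given $t$ formulas with families $G_1,\dots,G_t$, let

$$H=\{e\cup f:\ i\in[t],\ e\in P_i,\ f\in G_i\},$$

and add unused rows so that $m=kn^2$.

If formula $i$ is satisfiable, pairing the $n$ members of $P_i$ with a packing of $G_i$ gives $\nu(H)\ge n$. Suppose that all the formulas are unsatisfiable. In any packing of $H$, all but $n/(3\rho)$ columns have the same index $i$, and at most $\nu(G_i)\le n/(3\rho)$ have that index. So $\nu(H)<n/\rho$. An algorithm as in the theorem therefore decides whether some formula of the tuple is satisfiable.

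We finish with the argument of Fortnow and Santhanam (2011). The sequence of queries determines the whole dialogue with the solver. There are at most $4^{m^r}$ such sequences, and $4^{m^r}\le2^t$ for large $\ell$.

Let $Y$ be any nonempty set of unsatisfiable formulas of length $\ell$. Some dialogue is produced by at least $(|Y|/2)^t$ tuples in $Y^t$. At least half of the formulas of $Y$ must occur in these tuples. Remove those formulas and repeat. After at most $\ell+1$ steps we have a list of dialogues such that every unsatisfiable formula of length $\ell$ occurs in a tuple of unsatisfiable formulas that produces a listed dialogue.

Take this list and the partitions as advice, which has polynomial length. To verify that a formula is unsatisfiable, guess a tuple containing it and a listed dialogue. Run the algorithm on $H$ with the answers recorded in the dialogue. Accept if its queries match the dialogue and its output is less than $n/\rho$.

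Every unsatisfiable formula has an accepting guess. When the queries match, the simulated run is the true run, so no satisfiable formula has one. Hence $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. $\square$

These are worst-case results, and they do not conflict with the small generator sets observed by Klabjan (2002). The constant $C$ inherited from Fact 1 is large, so we obtain nothing for small values such as $k=3$. We also do not know whether the factor $\ln^2\rho$ in (2) can be removed, or whether the product $r\rho$ is the correct tradeoff when both parameters are large.
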